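\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{A Sharp Breakdown Threshold for Clustering Using Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
K means, trimmed K means and K-Tau choose the centers that minimize a scale of the distances from the observations to the nearest center. We determine how robust such a global minimizer can be. For an arbitrary data set we give an exact formula for the largest breakdown point over all scales. We evaluate it for a sample of size $N$ from a mixture of a fixed number of normals with a common spherical covariance, when the dimension $p$ grows, $N\gg p^2$, and the separation $\Delta$ satisfies $\Delta^2\gg\log p$. For a fixed fraction of outliers, smaller than the share of each cluster, there is a sharp threshold at an explicit multiple of $p^{1/4}$. Below it the outliers capture a center, even if the scale is tuned on the data. Above it an explicit scale, tuned to a bound on that fraction, recovers the clusters. On clean data this scale returns the K means solution with probability tending to one. A version without tuning constants attains asymptotically at least half of the optimal breakdown point. Trimmed K means, and K-Tau with non-increasing weights, need $\Delta$ of order at least $p^{1/2}$. Fitting the norm within a rotation invariant class of VC dimension $o(N/p)$ does not lower the threshold. Fitting an unrestricted common scatter matrix raises it to $\log\Delta$ of order $p^{1/2}$.
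\end{abstract}

\section{Introduction}

Many clustering procedures summarize observations $x_1,\dots,x_n\in\mathbb R^p$ by a set $S$ of $K$ centers and assign each observation to its nearest center. Write
\[
D(x,S)=\min_{c\in S}|x-c|,
\]
where $|\cdot|$ is the Euclidean norm. K means minimizes the mean square of these distances, and one distant outlier is enough to take a center away from the clusters. Trimmed K means (Cuesta-Albertos, Gordaliza and Matr\'an, 1997) discards a preset fraction of the largest distances.

Gonzalez, Yohai and Zamar (2019) observed that any \emph{scale} of the distances defines a clustering procedure. Their K-Tau procedure uses a tau scale, with the aim of being robust and efficient without knowledge of the amount of contamination. They proved its consistency and applied it in dimensions 100 and 128. Their formulation raises three questions. How many outliers can the best scale withstand? Can that scale also be efficient and adaptive? Is the tau scale close to it?

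We give the first answer for every data set, and all three for normal mixtures with a common covariance in high dimension. Let $\Delta$ be the smallest distance between two cluster means, in units of the noise. The separation needed to withstand a small fixed fraction of outliers is as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Procedure & Separation needed\\
\hline
Best scale of Euclidean distances & $\Delta\asymp p^{1/4}$, exact constant\\
Best scale, norm fitted in a rotation invariant class & no smaller\\
Trimmed K means; K-Tau, non-increasing weights & $\Delta\gtrsim p^{1/2}$\\
Best scale, unrestricted common scatter matrix & $\log\Delta\asymp p^{1/2}$, exact constant\\
\hline
\end{tabular}
\end{center}
The precise assumptions are in Sections 3 and 4. The optimum costs nothing in efficiency, and at most a factor of two in the breakdown point for adaptivity.

The mechanism is simple. Squared distances within a cluster are close to $p$ and fluctuate by about $\sqrt p$. Merging two clusters adds about $\Delta^2$ to them, and so changes their distribution function by about $\Delta^2/\sqrt p$. The center that is set free can fit a group of outliers exactly. If this group is larger than the change, every ordered distance decreases, and no scale can object.

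The breakdown point of a clustering procedure is known to depend on the data. Bounds for particular procedures were given by Garc\'ia-Escudero and Gordaliza (1999), Hennig (2004), Gallegos and Ritter (2005) and Br\'echeteau, Fischer and Levrard (2021). The last of these compares the best fits with $K$ and $K-1$ centers, as we do. We know of no earlier result that optimizes the breakdown point of clustering over all scales. Comparing all scales at once by stochastic order, and attaining the optimum with quantiles, are ideas of Yohai and Zamar (1993) for regression bias. For a single cluster, Rocke (1996) showed that non-increasing weights lose robustness as $p$ grows; see also Maronna and Yohai (2017) and Prasad, Balakrishnan and Ravikumar (2019).

The exponent $1/4$ also appears, without outliers, in algorithms based on the concentration of distances (Arora and Kannan, 2005; Dasgupta and Schulman, 2007). It is not a limit for all robust procedures: filtering methods work at a separation that does not depend on $p$ (Diakonikolas, Kane, Lee and Pittas, 2023). Our results concern the principle of minimizing a scale. They are about global minimizers, and we do not give an efficient algorithm for the optimal scales.

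Section 2 defines the procedures and gives the exact formula. Section 3 contains the sharp threshold and the results on adaptivity and efficiency. Section 4 treats fitted norms, and Section 5 works out an example. The exact formula is proved in Appendix I, and the high-dimensional results in Appendix II.

\section{K-Scale-Centers}

\subsection{Scale estimators}

We use the axioms of Gonzalez et al.\ (2019). A scale is a nonnegative function $s(u_1,\dots,u_n)$, given for each $n$, that depends only on the ordered absolute values $u_{(1)}\le\dots\le u_{(n)}$, is non-decreasing in each of them, and satisfies $s(\lambda u)=|\lambda|s(u)$. Some examples follow.

\medskip
1) The L$_2$ scale $s_2(u)=(n^{-1}\sum u_i^2)^{1/2}$, and its trimmed versions, which use only $u_{(1)},\dots,u_{(j)}$.

\medskip
2) The quantile scale $q_\alpha(u)=u_{(\lceil\alpha n\rceil)}$. The median scale $q_{1/2}$ goes back to Rousseeuw (1984).

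\medskip
3) The M scale $s_M(u)=\inf\{v>0:n^{-1}\sum\rho_1(u_i/v)\le b\}$.

\medskip
4) The tau scale of Yohai and Zamar (1988), given by $s_\tau^2=s_M^2\,n^{-1}\sum\rho_2(u_i/s_M)$.

\medskip
\noindent Here $\rho_1$ and $\rho_2$ are even, bounded, non-decreasing in $|u|$, and zero at zero. We call a scale \emph{proper} if it is positive whenever at most $K$ of its arguments vanish. This excludes scales that can be made zero by placing the centers on $K$ observations. We call a scale \emph{concave} if
\begin{equation}\label{concave}
\sum_{i\le j}u_{(i)}^2\le\sum_{i\le j}v_{(i)}^2\ \text{ for all }j\quad\Longrightarrow\quad s(u)\le s(v).
\end{equation}
The L$_2$ scale and its trimmed versions are concave. So are the M and tau scales when the functions $\rho_j(\sqrt t)$ are concave, that is, when the weights $\rho_j'(t)/t$ are non-increasing. Indeed, the left side of (\ref{concave}) implies $\sum g(u_i^2)\le\sum g(v_i^2)$ for every non-decreasing concave $g$ (Marshall, Olkin and Arnold, 2011, Chapter 4). This gives $s_M(u)\le s_M(v)$. The inequality for $s_\tau$ follows because $v^2\rho_2(u/v)$ is non-decreasing in $v$. The condition on the weights holds for the bisquare function. It also holds for the function of Maronna and Yohai (2017) that K-Tau uses with rounded coefficients.

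\subsection{The largest breakdown point}

Fix $K\ge2$. The K-scale-centers are the minimizers of
\[
s(S)=s\big(D(x_1,S),\dots,D(x_n,S)\big)
\]
over the nonempty sets $S$ with at most $K$ points. From now on $X=(x_1,\dots,x_N)$ is the clean sample, $m$ arbitrary outliers are added to it, and $n=N+m$.

The scale \emph{resists} $m$ outliers if there is a ball such that, for every choice of the outliers, minimizers exist and all of them lie in the ball. Let $m^*(s,X)$ be the smallest $m\ge0$ that is not resisted. The breakdown point by addition (Donoho and Huber, 1983) is $m^*/(N+m^*)$. Put $N_S(r)=\#\{i\le N:D(x_i,S)\le r\}$ and
\[
B(X)=\max_{\#S\le K}\ \min_{\#S'\le K-1}\ \max_{r\ge0}\ \big[N_S(r)-N_{S'}(r)\big].
\]

\begin{theorem}\label{exact}
For every data set $X$, in every dimension, $\max_s m^*(s,X)=B(X)$, where the maximum is over all scales.
\end{theorem}

The scale that attains this maximum is built from $X$. We next define scales that are not.

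\subsection{Robust and efficient scales}

Let $\chi(\alpha)$ be the $\alpha$-quantile of $|z|$, where $z\sim N(0,I_p)$. For $0\le\varepsilon\le1/3$ and $1/2\le\beta<1$ put
\[
Q_{\varepsilon,\beta}(u)=\sup_{1/2\le\alpha\le\beta}\frac{q_{(1-\varepsilon)\alpha}(u)}{\chi(\alpha)},
\qquad
\nu=\sup_{1/2\le\alpha\le\beta}\frac{\chi((1-\varepsilon)\alpha)}{\chi(\alpha)}.
\]
The first quantity compares the distances with those of a normal cluster that has lost a fraction $\varepsilon$ of its mass to infinity. The second is its value at an uncontaminated normal cluster. With $\Lambda=1+(\log p)/p$, define
\begin{equation}\label{scale}
s_{\varepsilon,\beta}(u)=\text{median}\left\{\frac{Q_{\varepsilon,\beta}(u)}{\Lambda\nu},\ \frac{s_2(u)}{\sqrt p},\ \frac{\Lambda\,Q_{\varepsilon,\beta}(u)}{\nu}\right\}.
\end{equation}
This is a continuous scale. It equals the K means criterion as long as that criterion agrees with the robust one. Maronna and Yohai (2015) use a similar device on the estimates instead of the criteria. The choice $s_0=s_{0,1/2}$ involves only the median and the mean square of the distances, and has no tuning constant.

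\section{Breakdown in high dimension}

We use the following assumptions.

\medskip
A1. $X$ is a random sample from $\sum_{k=1}^Kw_kN(\mu_k,\sigma^2I_p)$. The number $K$ and the weights $w_k>0$ are fixed, $p\to\infty$ and $N/p^2\to\infty$. The means and $\sigma$ may depend on $p$.

\medskip
A2. With $\Delta_{kl}=|\mu_k-\mu_l|/\sigma$ and $\Delta=\min_{k\ne l}\Delta_{kl}$, we have $\Delta^2/\log p\to\infty$.

\medskip
\noindent Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $h_t(\theta)=\Phi(t)-\Phi(t-\theta)$ and $w=\min_kw_k$. The threshold is
\begin{equation}\label{kappa}
\kappa=\min_{k\ne l}\ \min_{\substack{a,b\ge0\\ a+b=\Delta_{kl}}}\ \sup_{t\in\mathbb R}\left[w_k\,h_t\!\left(\frac{a^2}{\sqrt{2p}}\right)+w_l\,h_t\!\left(\frac{b^2}{\sqrt{2p}}\right)\right].
\end{equation}
It is the least cost of serving two clusters with one center, placed at distances $a$ and $b$ from their means. It is at most $w$ and is of order $\min(1,\Delta^2/\sqrt p)$.

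Fix $\eta\in(0,1)$. We say that a scale \emph{recovers the clusters} if it resists the outliers and, for every choice of them, every minimizer misclassifies at most $\eta N$ clean points, up to a relabeling of the centers. Our main result is the following.

\begin{theorem}\label{main}
Assume A1 and A2. The following hold with probability tending to one.

(a) Let $m\ge(1+\eta)\kappa N$. There is a number $R$ such that, if all the outliers are placed at an arbitrary point $y$, every minimizer of every proper scale has a center within distance $R$ of $y$.

(b) Let $\beta\in[1/2,1)$ be fixed with $\beta>1-\eta$, and let $\varepsilon/(1-\varepsilon)\le(1-\eta)\kappa$. Then $s_{\varepsilon,\beta}$ recovers the clusters whenever $m/n\le\varepsilon$.

Moreover, $B(X)/(\kappa N)\to1$ in probability. The largest breakdown point over all scales is therefore $(1+o_P(1))\,\kappa/(1+\kappa)$.
\end{theorem}

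In (a), the same contaminated sample defeats all the scales. Hence no rule for choosing a trimming level or a $\rho$-function from the data can help. The scale in (b) does not use the means, the weights or $\sigma$, but it does use $\varepsilon$. The next theorem removes this dependence and establishes efficiency.

\begin{theorem}\label{adapt}
Assume A1. The following hold with probability tending to one.

(a) Under A2, the scale $s_0$ recovers the clusters whenever $m/n\le(1-\eta)\kappa/2$. If also $\Delta^2=o(\sqrt p)$, it does so whenever $m/n\le(1-\eta)\kappa$, which is optimal.

(b) Let $m=0$, let $\beta\in[1/2,1)$ be fixed and let $\varepsilon\le1/3$. Then the minimizers of $s_{\varepsilon,\beta}$, and in particular those of $s_0$, are exactly the K means solutions.
\end{theorem}

Concave scales are far from the optimum.

\begin{theorem}\label{tau}
Assume A1. There is a constant $C$, depending only on $K$, such that with probability tending to one every concave scale satisfies
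\[
m^*(s,X)/N\le C(1+\Delta^2)/p .
\]
\end{theorem}

When $\log p\ll\Delta^2\le\sqrt p$, trimmed K means and K-Tau with non-increasing weights thus fall short of $s_0$ by a factor of order at least $\sqrt p$, however they are tuned.

Bounded separations are covered by the next result, which needs no model for the clusters.

\begin{theorem}\label{noise}
Let $X$ be a random sample of $x=(v,z)$. Here $v\in\mathbb R^d$ has a fixed distribution with $E|v|^2<\infty$, and $z\sim N(0,I_{p-d})$ is independent of $v$. Let $W_j$ be the minimal expected squared distance from $(v,z_1,\dots,z_K)$ to a set of $j$ points. If $K$ is fixed, $p\to\infty$ and $N/p^2\to\infty$, then
\[
\sqrt{4\pi p}\ B(X)/N\ \to\ W_{K-1}-W_K>0
\]
in probability. The same limit holds with $m^*(q_{1/2},X)$ in place of $B(X)$.
\end{theorem}

Thus noise variables drive the breakdown point of every scale to zero. The best possible constant is the gain in the K means criterion from the $K$-th center.

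\section{Fitting the norm}

One may hope to do better by letting the data choose the distance. Given a class $\mathcal N$ of norms, a \emph{fit} is a pair $(S,\|\cdot\|)$ with $\|\cdot\|\in\mathcal N$. We minimize the scale of the distances $\min_{c\in S}\|x_i-c\|$ over all fits. A fit is \emph{$R$-bounded} if $|c|\le R$ for all $c\in S$ and $|x|/R\le\|x\|\le R|x|$ for all $x$. Resistance now means that minimizers exist and are $R$-bounded, for some $R$ that does not depend on the outliers.

\begin{theorem}\label{norms}
Assume A1 and A2. Let $\mathcal N$ be closed under orthogonal transformations, and suppose that the family of all its balls has VC dimension $o(N/p)$. With probability tending to one, the following holds for all $m\ge(1+\eta)\kappa N$ and all $R$. The outliers can be placed so that every $R$-bounded minimizer of every proper scale misclassifies at least $\eta\kappa N/2$ clean points.
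\end{theorem}

The Euclidean norm is therefore optimal. When $N/p^3\to\infty$, the theorem covers Mahalanobis norms under any constraint on the eigenvalues. Without such a constraint the situation is much worse. Let $\mathcal N_1$ be the class of norms $(x^TAx)^{1/2}$ with $A$ positive definite and $\det A=1$. The resulting procedures are affine equivariant, and include the trimmed determinant criterion of Gallegos and Ritter (2005).

\begin{theorem}\label{affine}
Assume A1, with $\sigma^2I_p$ replaced by any positive definite matrix. Let $\Delta$ be the smallest Mahalanobis distance between two means, and suppose that $\log(1+\Delta)/\sqrt{2p}\to\tau\in[0,\infty]$. For fits from $\mathcal N_1$,
\[
\max_s m^*(s,X)/N\ \to\ \min\{w,\ 2\Phi(\tau)-1\}\quad\text{in probability.}
\]
\end{theorem}

\section{Example: clusters of equal size}

Let $w_k=1/K$ and $\delta=\Delta/(2p)^{1/4}$. We claim that
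\begin{equation}\label{equal}
\kappa=\frac2K\big(2\Phi(\delta^2/8)-1\big)\qquad\text{for }0<\delta\le2 .
\end{equation}
For $x\in[0,1]$ put $\theta_\pm=\delta^2(1\pm x)^2/4$ and $f(x)=\sup_t[h_t(\theta_-)+h_t(\theta_+)]$, so that $K\kappa=\min f$. The supremum is attained at the unique, simple root $t$ of $\varphi(t-\theta_-)+\varphi(t-\theta_+)=2\varphi(t)$. Hence
\[
f'(x)=\tfrac12\delta^2\big[(1+x)\varphi(t-\theta_+)-(1-x)\varphi(t-\theta_-)\big],\qquad f'(1)>0 .
\]
If $f'(x)=0$ with $0<x<1$, then $\varphi(t-\theta_\pm)=(1\mp x)\varphi(t)$. Eliminating $t$ gives
\[
\delta^4=8\,[g(x)-g(-x)]/x,\qquad g(x)=\log(1+x)/(1-x)^2 .
\]
The power series of $g$ starts with $x$ and has positive coefficients, so $\delta>2$. For $\delta\le2$ the minimum is therefore $f(0)$, which is (\ref{equal}).

For two equal clusters and a fixed fraction $0<\varepsilon\le0.27$ of outliers, put $t_\varepsilon=\Phi^{-1}(1/(2(1-\varepsilon)))$. The critical separations of Theorems \ref{main} and \ref{affine} are
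\[
\Delta^2\sim8\,t_\varepsilon\sqrt{2p}\quad\text{(Euclidean)},\qquad
\log\Delta\sim t_\varepsilon\sqrt{2p}\quad\text{(affine equivariant)}.
\]
For $\varepsilon=0.1$ they are about $\Delta=1.26\,p^{1/4}$ and $\log\Delta=0.20\sqrt p$.

\section*{Appendix I: The exact formula}

\begin{proof}[Proof of Theorem \ref{exact}]
We use twice that projecting a center onto the convex hull of $X$ does not increase its distance to any clean point.

\emph{Upper bound.} Let $m=B(X)$, and suppose that $s$ resists $m$ outliers with some ball. Place the outliers at a point $y$ whose distance from the ball exceeds the diameter $d$ of $X$. Let $S$ be a minimizer. There is a set $S'$ of at most $K-1$ points with $N_{S'}+m\ge N_S$. After projection we may assume that $D(x_i,S')\le d$ for all $i\le N$.

For $r<d$, exactly $N_S(r)$ of the $n$ points are within $r$ of $S$, and at least $N_{S'}(r)+m$ are within $r$ of $S'\cup\{y\}$. For $r\ge d$, all $n$ points are within $r$ of $S'\cup\{y\}$. So no ordered distance is larger for $S'\cup\{y\}$ than for $S$. This makes $S'\cup\{y\}$ a minimizer, a contradiction.

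\emph{Lower bound.} Let $S^\circ$ attain the outer maximum in $B(X)$, and let $m<B(X)$. Let $d_1\le\dots\le d_N$ be the ordered clean distances to $S^\circ$, and let $d'_1\le\dots\le d'_N$ be those to a set $S'$ of at most $K-1$ points. For some $r$ we have $N_{S^\circ}(r)=i$ and $N_{S'}(r)<i-m$, so that $d'_{i-m}>d_i$. By continuity, compactness and projection there is $\gamma>0$ such that
\begin{equation}\label{gap}
\max_{m<i\le N}(d'_{i-m}-d_i)>\gamma\qquad\text{for all }S'.
\end{equation}
For samples of size $N+m$ define $s(u)=\max_{i\le N}u_{(i)}/(d_i+\gamma)$. This is a continuous scale, and $s(S^\circ)\le1$ for any outliers. Suppose that $s(S)\le1$ and that some $c\in S$ is farther than $d_N+\gamma$ from all the clean points. Then for every $i$ at least $i-m$ clean points are within $d_i+\gamma$ of $S\setminus\{c\}$. This contradicts (\ref{gap}). Hence all the sets with $s(S)\le1$ lie in a fixed ball, the minimum is attained, and $s$ resists $m$ outliers.
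\end{proof}

We also need a strict form of the comparison in the upper bound.

\begin{lemma}\label{capture}
Let $d,d'\in[0,\infty)^N$ satisfy $\#\{i:d_i\le r\}\le m+\#\{i:d'_i<r\}$ for all $r>0$, and let $e>\max_id'_i$. There is $\lambda<1$ such that every scale satisfies
\[
s(d',0,\dots,0)\le\lambda\,s(d,e,\dots,e),
\]
where $m$ entries are appended on each side.
\end{lemma}

\begin{proof}
Call the two vectors $u'$ and $u$. Then $\#\{u'_i<r\}\ge\#\{u_i\le r\}$ for every $r>0$. For $r<e$ this is the hypothesis, and for $r\ge e$ the left side is $N+m$. So for each $j$, either $u'_{(j)}<u_{(j)}$ or both are zero. Now use monotonicity and homogeneity.
\end{proof}

\section*{Appendix II: High dimension}

\subsection*{Notation}

By equivariance we take $\sigma=1$ and write $x_i=\mu_{k(i)}+z_i$. Put $M=\{\mu_1,\dots,\mu_K\}$ and $\omega=\sqrt{2p}$. For a set $S$ of at most $K$ points let
\[
\theta_k(S)=D(\mu_k,S)^2/\omega,\qquad
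F_S(t)=N^{-1}\#\{i\le N:D(x_i,S)^2\le p+\omega t\}.
\]
For $\theta\in[0,\infty)^K$ let $H_t(\theta)=\sum_kw_kh_t(\theta_k)$ and $H(\theta)=\sup_tH_t(\theta)$. Constants may depend on $K$, $\beta$ and $\eta$.

We use the following standard facts.
\begin{itemize}
\item Over a class of VC dimension $V$, empirical and true probabilities differ by $O_P(\sqrt{V/N})$ (van der Vaart and Wellner, 1996). Half-spaces and unions of $K$ balls have $V=O(p)$, and unions of $K$ ellipsoids have $V=O(p^2)$. Under A1 the errors are $o_P(p^{-1/2})$ and $o_P(1)$ respectively. The bounds pass from closed to open sets by monotone limits.
\item For fixed $j$, the density of $\chi^2_{p-j}$ has maximum $(1+o(1))/\sqrt{4\pi p}$, and its derivative is $O(1/p)$. By the Berry--Esseen theorem, $P(\chi^2_{p-j}\le p+\omega t)=\Phi(t)+O(p^{-1/2})$ uniformly in $t$. In particular $\chi(\alpha)^2=p+\omega\Phi^{-1}(\alpha)+O(1)$ on compact subsets of $(0,1)$.
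\item Under A1, with probability tending to one, the matrix $Z$ with rows $z_i$ has operator norm at most $2\sqrt N$, and the average of the $|z_i|^2$ is within $1$ of $p$. Also, at most $N/p$ of the $|z_i|^2$ are below $p/2$, and each cluster has at least $w_kN/2$ points.
\end{itemize}
All the statements below are made on events whose probability tends to one and which do not depend on the outliers.

\subsection*{Lemmas}

\begin{lemma}\label{H}
The function $H$ is non-decreasing in each coordinate, and:

(i) $H(\lambda\theta)\ge\lambda H(\theta)$ for $0<\lambda\le1$.

(ii) For $T\ge0$, $\ \sup_{0\le t\le T}H_t\ge\Phi(T)H$ and $H_T\ge\min\{\Phi(T),e^{-T^2/2}\}H$.

(iii) $\kappa\le\min\{w,\Delta^2/\omega\}$. If $(k,l)$ attains the minimum in (\ref{kappa}), then $\kappa\ge c\,w\min\{1,\Delta_{kl}^2/\sqrt p\}$ for an absolute constant $c>0$.
\end{lemma}

\begin{proof}
Monotonicity is clear. For (i), $h_{\lambda t}(\lambda\theta)=\lambda\int_{t-\theta}^t\varphi(\lambda v)\,dv\ge\lambda h_t(\theta)$.

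For (ii), write $h_t(\theta)=\int_0^\theta\varphi(t-v)\,dv$. The ratio $\varphi(t-v)/\varphi(T-v)$ increases in $v$ if $t>T$ and decreases if $t<T$. So $h_t(\theta)/h_T(\theta)$ is monotone in $\theta$ in the same way. For $t>T$ it is at most its limit at infinity, $\Phi(t)/\Phi(T)\le1/\Phi(T)$. For $t<T$ it is at most its limit at zero, $\varphi(t)/\varphi(T)\le e^{T^2/2}$. Together with $h_t\le h_0$ for $t<0$, this gives both claims.

For the upper bounds in (iii), take $a=0$ and use $h_t(\theta)\le\min(1,\theta)$. For the lower bound, take $t=0$ and use $\max(a,b)\ge\Delta_{kl}/2$.
\end{proof}

\begin{lemma}\label{approx}
Assume A1. For all $S$ with at most $K$ points, all $t$ and all $0<\gamma\le1/2$,
\begin{equation}\label{sandwich}
\Phi(t)-H_t\big((1+\gamma)\theta(S)\big)-\frac{C}{\gamma\sqrt p}\ \le\ F_S(t)\ \le\ \Phi(t)-H_t\big((1-\gamma)\theta(S)\big)+\frac{C}{\gamma\sqrt p}.
\end{equation}
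The same holds if $F_S$ is defined with a strict inequality. Moreover,
\begin{equation}\label{pointwise}
D(x_i,S)^2\ge|z_i|^2+\tfrac12D(\mu_{k(i)},S)^2-e_i,\qquad e_i\ge0,\quad\sum_ie_i\le12K^2N .
\end{equation}
\end{lemma}

\begin{proof}
Let $x=\mu_k+z$ and $a=D(\mu_k,S)$. Let $z'$ be the projection of $z$ on a $K$-dimensional subspace that contains $S-\mu_k$. Then $D(x,S)^2=U+V$, where $U=|z-z'|^2\sim\chi^2_{p-K}$ is independent of $z'$ and $V=D(\mu_k+z',S)^2$. By the triangle inequality $(a-|z'|)_+^2\le V\le(a+|z'|)^2$, and hence
\begin{equation}\label{V}
(1-\gamma)a^2-|z'|^2/\gamma\ \le\ V\ \le\ (1+\gamma)a^2+2|z'|^2/\gamma .
\end{equation}
The density of $U$ is $O(p^{-1/2})$ and $E|z'|^2=K$. Conditioning on $z'$ and applying the Berry--Esseen bound gives
\begin{equation}\label{component}
\Phi\Big(t-\frac{(1+\gamma)a^2}{\omega}\Big)-\frac{C}{\gamma\sqrt p}\le P\big(D(x,S)^2\le p+\omega t\big)\le\Phi\Big(t-\frac{(1-\gamma)a^2}{\omega}\Big)+\frac{C}{\gamma\sqrt p}.
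\end{equation}
Averaging over $k$ and using the VC bound proves (\ref{sandwich}).

For (\ref{pointwise}), use (\ref{V}) with $\gamma=1/2$ and take $e_i=3|z'_i|^2$. Within each of the $K$ clusters, $\sum|z_i'|^2\le K\|Z\|_{\rm op}^2\le4KN$.
\end{proof}

Under A2 we take $\gamma=\max(1/\Delta,p^{-1/4})$. By Lemma \ref{H}(iii),
\begin{equation}\label{small}
\gamma\to0,\qquad 1/(\gamma\sqrt p)=o(\kappa),\qquad(\log p)/\sqrt p=o(\kappa).
\end{equation}

\begin{lemma}\label{separate}
Assume A1 and A2, and fix $\lambda<1$. All the sets $S$ of at most $K$ points with $H(\theta(S))\le\lambda\kappa$ lie in a ball that depends only on $M$. Each of them misclassifies at most $\eta N$ clean points.
\end{lemma}

\begin{proof}
Fix $\lambda'\in(\lambda,1)$. Let $c_k\in S$ be nearest to $\mu_k$, and put $a_k=|\mu_k-c_k|$. We claim that $a_k+a_l\le\sqrt{\lambda'}\,\Delta_{kl}$ for all $k\ne l$. Otherwise there are $a\le a_k/\sqrt{\lambda'}$ and $b\le a_l/\sqrt{\lambda'}$ with $a+b=\Delta_{kl}$. Lemma \ref{H} would then give $\kappa\le H(\theta/\lambda')\le H(\theta)/\lambda'<\kappa$.

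It follows that $|\mu_k-c_l|-|\mu_k-c_k|\ge(1-\sqrt{\lambda'})\Delta$ for $l\ne k$. So the $c_k$ are distinct, they exhaust $S$, and each lies within $\max_l\Delta_{kl}$ of $\mu_k$. A point of cluster $k$ is at least as close to $c_l$ as to $c_k$ with probability
\[
\Phi\left(-\frac{|\mu_k-c_l|^2-|\mu_k-c_k|^2}{2|c_k-c_l|}\right)\le\Phi\left(-\frac{(1-\sqrt{\lambda'})\Delta}{2}\right)\to0 .
\]
The VC bound for half-spaces completes the proof.
\end{proof}

\subsection*{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Let $k,l,a,b$ attain the minimum in (\ref{kappa}). Obtain $S'$ from $M$ by replacing $\mu_k$ and $\mu_l$ with the point of their segment at distance $a$ from $\mu_k$. Then $H(\theta(S'))\le\kappa$. By (\ref{sandwich}), Lemma \ref{H}(i) and (\ref{small}), for every $S$ and $r$,
\begin{equation}\label{deficit}
N_S(r)-\#\{i\le N:D(x_i,S')<r\}\le N\Big[(1+\gamma)\kappa+\frac{2C}{\gamma\sqrt p}\Big]\le(1+\eta)\kappa N .
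\end{equation}
Put $R=\max_{i\le N}D(x_i,S')$, and suppose that $D(y,S)>R$. Lemma \ref{capture} gives $s(S'\cup\{y\})\le\lambda s(S)$ with $\lambda<1$. The clean points are distinct, so at most $K$ of the distances to $S$ vanish. Thus $s(S)>0$ for a proper scale, and $S$ is not a minimizer.

(b) Write $Q=Q_{\varepsilon,\beta}$ and $T=\Phi^{-1}(\beta)$. By (\ref{sandwich}) with $S=M$ and $\gamma=1/2$, a fraction at least $(1-\varepsilon)(\Phi(t)-O(p^{-1/2}))$ of the $n$ points satisfy $D(x,M)^2\le p+\omega t$. Hence $q_{(1-\varepsilon)\alpha}(M)^2\le\chi(\alpha)^2+O(1)$ uniformly for $\alpha\in[1/2,\beta]$. That is,
\begin{equation}\label{truth}
Q(M)\le1+O(1/p)\quad\text{for any outliers.}
\end{equation}
Let $S$ satisfy $s_{\varepsilon,\beta}(S)\le s_{\varepsilon,\beta}(M)$. By (\ref{scale}), $Q(S)\le\Lambda^2Q(M)$. So for every $t\in[0,T]$, a fraction at least $(1-\varepsilon)\Phi(t)$ of the $n$ points satisfy $D(x,S)^2\le p+\omega t+O(\log p)$. Since $m/n\le\varepsilon$,
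\[
\varepsilon+(1-\varepsilon)F_S\big(t+O(\log p/\sqrt p)\big)\ge(1-\varepsilon)\Phi(t).
\]
Now (\ref{sandwich}) and (\ref{small}) give
\begin{equation}\label{key}
H_t\big((1-\gamma)\theta(S)\big)\le\frac{\varepsilon}{1-\varepsilon}+o(\kappa),\qquad0\le t\le T .
\end{equation}
By Lemma \ref{H}, $(1-\gamma)\beta H(\theta(S))\le(1-\eta+o(1))\kappa$. As $\beta>1-\eta$, Lemma \ref{separate} applies. The sets $S$ in question lie in a fixed ball and the scale is continuous, so the minimum is attained. This proves (b).

Finally, (\ref{deficit}) gives $B(X)\le(1+\eta)\kappa N$. Part (b) with $\varepsilon/(1-\varepsilon)=(1-\eta)\kappa$ and Theorem \ref{exact} give $B(X)\ge(1-\eta)\kappa N$.
\end{proof}

\subsection*{Proofs of the other results}

\begin{proof}[Proof of Theorem \ref{adapt}]
(a) Let $e=m/n$, and define $T\ge0$ by $(1-e)\Phi(T)=1/2$. As in (\ref{truth}), $q_{1/2}(M)^2\le p+\omega T+O(1)$. If $s_0(S)\le s_0(M)$, then $q_{1/2}(S)\le\Lambda^2q_{1/2}(M)$. The argument for (\ref{key}), applied at the single point $T$, gives
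\begin{equation}\label{key2}
H_T\big((1-\gamma)\theta(S)\big)\le\frac{e}{1-e}+o(\kappa)=2e\,\Phi(T)+o(\kappa).
\end{equation}
Suppose that $e\le(1-\eta)\kappa/2$. Then $e\le1/4$, so $\Phi(T)\le2/3$ and $\exp(-T^2/2)>0.9$. Lemma \ref{H} yields $(1-\gamma)H(\theta(S))\le2e+o(\kappa)$, and Lemma \ref{separate} applies.

Suppose instead that $\Delta^2=o(\sqrt p)$ and $e\le(1-\eta)\kappa$. Then $\kappa\to0$ and $T\to0$, and (\ref{key2}) forces $\theta(S)\to0$. The left side of (\ref{key2}) is then
\[
(1+o(1))\,\varphi(0)\sum_kw_k\theta_k(S)\ \ge\ (1+o(1))\,H(\theta(S)).
\]
Lemma \ref{separate} applies again.

(b) Let $\hat S$ be a K means solution. We have $s_2(\hat S)^2\le s_2(M)^2\le N^{-1}\sum|z_i|^2$. Comparing this with the average of (\ref{pointwise}) gives
\[
s_2(\hat S)^2=p+O(1),\qquad\sum_kw_k\theta_k(\hat S)=O(p^{-1/2}).
\]
By (\ref{sandwich}) with $\gamma=1/2$, we have $F_S\le\Phi+O(p^{-1/2})$ for all $S$, and $F_{\hat S}\ge\Phi-O(p^{-1/2})$. The quantile levels in $Q=Q_{\varepsilon,\beta}$ lie in $[1/3,\beta]$. Therefore $Q(S)/\nu\ge1-O(1/p)$ for all $S$, and $Q(\hat S)/\nu=1+O(1/p)$.

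Since $\Lambda-1\gg1/p$, the median in (\ref{scale}) equals $s_2(\hat S)/\sqrt p$ at $\hat S$. For any $S$ it is at least $\min\{s_2(S)/\sqrt p,\ \Lambda Q(S)/\nu\}$, and the second term exceeds $s_2(\hat S)/\sqrt p$. So the two criteria have the same minimizers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tau}]
Let $\Delta_{kl}=\Delta$ and $S'=M\setminus\{\mu_l\}$. Then $D(x_i,S')^2\le|z_i|^2+b_i$, where $b_i=\Delta^2+2|z_i^T(\mu_k-\mu_l)|$. The operator norm bound gives $\sum b_i\le N(\Delta^2+4\Delta)$. Take
\[
m=\lceil4N(\Delta^2+4\Delta+12K^2)/p\rceil .
\]
Any $m$ of the $|z_i|^2$ have sum at least $(m-N/p)p/2\ge mp/4$.

Let $\zeta_j$ be the sum of the $j$ smallest $|z_i|^2$, and let $m<j\le N$. The $j-m$ smallest squared clean distances to $S'$ have sum at most
\[
\zeta_{j-m}+N(\Delta^2+4\Delta)\ \le\ \zeta_j-12K^2N .
\]
By (\ref{pointwise}), this is at most the sum of the $j$ smallest squared clean distances to any $S$.

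Given a ball, place the outliers at a point $y$ outside it. Choose $y$ so far away that, for every $S$ in the ball, $D(y,S)^2$ exceeds $\sum_{i\le N}D(x_i,S')^2$ and every $D(x_i,S)^2$. Compare the distances $u$ to $S'\cup\{y\}$ with the distances $v$ to $S$. The inequality on the left of (\ref{concave}) is trivial for $j\le m$ and for $j>N$, and we have just proved it for the other $j$. So if a minimizer of a concave scale lies in the ball, then $S'\cup\{y\}$ is also a minimizer. Hence $m$ outliers are not resisted.
\end{proof}

\begin{proof}[Proof of Theorem \ref{noise}]
Put $\xi=(v,z_1,\dots,z_K)$. Let $\Gamma$ and $g$ be the distribution function and density of $\chi^2_{p-d-K}$, and let $g^*=\max g$. An optimal set $S_j$ of $j$ points for $\xi$ exists (Pollard, 1981). We have $W_K<W_{K-1}$ because $\xi$ has infinite support.

After a rotation of the noise coordinates, any $S$ with at most $K$ points lies in the space of $\xi$. Then $P(D(x,S)^2\le r)=E\,\Gamma(r-V)$, where $V=D(\xi,S)^2$. For fixed $L$, Taylor's formula gives
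\[
E\,\Gamma(r-V\wedge L)=\Gamma(r)-g(r)E(V\wedge L)+O(L^2/p).
\]
As $L\to\infty$, $\inf_{\#S\le j}E(V\wedge L)$ increases to $W_j$. To see this, take nearly optimal sets, pass to a subsequence along which each center converges or escapes to infinity, and apply Fatou's lemma. For $S=S_j$, the truncation at $L$ changes $E\,\Gamma(r-V)$ by at most $g^*E(V-L)_+$. Together with the VC bound, this gives for $j\in\{K-1,K\}$, uniformly in $r$ and in $\#S\le j$,
\begin{equation}\label{taylor}
\frac{N_S(\sqrt r)}N\le\Gamma(r)-g(r)W_j+o(g^*),\qquad
\frac{N_{S_j}(\sqrt r)}N\ge\Gamma(r)-g(r)W_j-o(g^*).
\end{equation}
The same bounds hold for open balls. Taking $S'=S_{K-1}$ shows that $B(X)/N\le g^*(W_{K-1}-W_K+o(1))$.

Now let $m/N\le(1-\eta)g^*(W_{K-1}-W_K)$. Let $r_0$ be the $\lceil n/2\rceil$-th smallest squared clean distance to $S_K$. Then $q_{1/2}(S_K)^2\le r_0$ for any outliers. By (\ref{taylor}), $r_0=p+O(1)$, so $g(r_0)\sim g^*$, and
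\[
\lceil n/2\rceil/N\ge\Gamma(r_0)-g(r_0)W_K-o(g^*).
\]
Suppose that $q_{1/2}(S)^2\le r_0$ and that some center of $S$ is farther than $\sqrt{r_0}$ from all the clean points. The other centers then cover at least $\lceil n/2\rceil-m$ clean points within $\sqrt{r_0}$. By (\ref{taylor}) with $j=K-1$, we get $m/N\ge g^*(W_{K-1}-W_K-o(1))$, a contradiction. So the median scale resists $m$ outliers. Theorem \ref{exact} and $g^*\sim(4\pi p)^{-1/2}$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{norms}]
Take a fit $(S,\|\cdot\|)$, and put $\Psi(r)=P(\|z\|\le r)$. Suppose that its centers can be labeled so that $c_k$ is a nearest center for the points of cluster $k$, with fewer than $\eta\kappa N/2$ exceptions in total. Anderson's (1955) inequality states that $P(\|z+c\|\le r)\le\Psi(r)$ for every $c$. By the VC bound, the fraction of clean points within distance $r$ of $S$ is therefore at most
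\begin{equation}\label{anderson}
\Psi(r)+\eta\kappa/2+o(\kappa).
\end{equation}
We shall find $K-1$ centers $S'$, not depending on the fit, and a rotation of the norm, for which the fraction at distance less than $r$ is at least $\Psi(r)-\kappa-o(\kappa)$, uniformly in $r$.

Let $k,l,a,b$ attain the minimum in (\ref{kappa}). If $\Delta_{kl}\ge p^{1/3}$, then $\kappa\ge w-o(1)$. In that case it suffices to delete from $M$ the mean of smallest weight.

Suppose that $\Delta_{kl}<p^{1/3}$. For a unit vector $u$ and a Borel set $E$ define
\[
f_E(u)=w_k\big[P(z\in E)-P(z+au\in E)\big]+w_l\big[P(z\in E)-P(z-bu\in E)\big].
\]
Let $u$ be uniform on the sphere. The average of $f_E(u)$ is a signed measure in $E$. Its density with respect to $N(0,I_p)$ is
\[
w_k\big[1-E_u\,e^{a\,u^Tx-a^2/2}\big]+w_l\big[1-E_u\,e^{-b\,u^Tx-b^2/2}\big],
\]
which is a decreasing function of $|x|$. So the average is largest when $E$ is a Euclidean ball centered at zero. By (\ref{component}) and Lemma \ref{H}(i), it is then at most $\kappa+o(\kappa)$.

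The function $f_E$ is $\Delta_{kl}$-Lipschitz, because the total variation distance between $N(c,I_p)$ and $N(c',I_p)$ is at most $|c-c'|$. By L\'evy's inequality (Ledoux, 2001), a 1-Lipschitz function on the sphere exceeds its mean by $t$ with probability at most $2e^{-cpt^2}$. Apply this to the sets $E_j=\{\|x\|<r_j\}$, where $\Psi(r_j)=j/p$ and $1\le j<p$. We obtain one $u$ such that, for all $j$,
\[
f_{E_j}(u)\le\kappa+o(\kappa)+C\Delta_{kl}\sqrt{(\log p)/p}=\kappa+o(\kappa).
\]
The last equality uses A2, $\Delta_{kl}<p^{1/3}$ and Lemma \ref{H}(iii). By monotonicity in the radius, the bound extends to all radii with an extra error $1/p$.

Let $S'$ be as in the proof of Theorem \ref{main}(a), and rotate the norm so that $u$ is carried to the direction of $\mu_k-\mu_l$. The rotation does not change $\Psi$. Under the mixture, the distance to $S'$ in the rotated norm is less than $r$ with probability at least $\Psi(r)-\kappa-o(\kappa)$. The VC bound gives the same for the sample.

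In both cases, (\ref{anderson}) and $m\ge(1+\eta)\kappa N$ give the counting hypothesis of Lemma \ref{capture}. Place the outliers at a point $y$ so far away that its distance from every $R$-bounded fit exceeds $R\max_{i\le N}D(x_i,S')$. Then $S'\cup\{y\}$, with the rotated norm, has a strictly smaller scale than the given fit, if that fit is $R$-bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{affine}]
By affine equivariance we take the covariance to be $I_p$. Put $r_t=\sqrt p\,e^{t/\omega}$, so that $P(|z|\le r_t)\to\Phi(t)$ uniformly in $t$. Among the sets of a given volume, the centered ball has the largest standard normal probability. A set whose volume is at most $V$ times that of the ball of radius $r_t$ therefore has probability at most
\begin{equation}\label{volume}
\Phi\big(t+2(\log V)/\omega\big)+o(1)
\end{equation}
under each component. Empirical and true probabilities of unions of $K$ ellipsoids differ by $o(1)$, and we pass freely between them.

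\emph{Upper bound.} By (\ref{volume}) with $V=K$, every fit covers a fraction at most $\Phi(t)+o(1)$ of the clean points within $r_t$. We exhibit two fits with $K-1$ centers.

The first uses the Euclidean norm and deletes the mean of smallest weight. It covers a fraction at least $\Phi(t)-w-o(1)$.

The second, for $\tau<\infty$, replaces the two closest means by their midpoint. Let $u$ be the direction joining them, put $\lambda=p(1+\Delta)$, and use
\[
A=\lambda^{2/p}\big(I_p-(1-\lambda^{-2})uu^T\big),\qquad\det A=1 .
\]
The point $x_i$ is within $\lambda^{1/p}(|z_i|+1/p)$ of a center. So this fit covers a fraction at least $\Phi(t-2\tau)-o(1)\ge\Phi(t)-(2\Phi(\tau)-1)-o(1)$.

If $m/N$ exceeds $\min\{w,2\Phi(\tau)-1\}$ by a fixed amount, Lemma \ref{capture} applies to one of these two fits. Adding to it a center at a sufficiently distant group of outliers gives a scale no larger than that of any $R$-bounded fit. So no scale resists $m$ outliers.

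\emph{Lower bound.} Fix $\varepsilon>0$ with $\varepsilon'=\varepsilon/(1-\varepsilon)<\min\{w,2\Phi(\tau)-1\}$, and let $m/n\le\varepsilon$. Choose $\tau'\in(0,\tau)$ with $2\Phi(\tau')-1>\varepsilon'$. Choose $T\ge\tau'$ with $\Phi(T)-\varepsilon'>1-w$. We use the scale $Q=Q_{\varepsilon,\Phi(T)}$.

Consider a fit whose scale is at most that of $M$ with the Euclidean norm. By (\ref{truth}), whose proof does not use A2, for $t\in[0,T]$ the union of its ellipsoids of radius $r_{t+o(1)}$ has mixture probability at least $\Phi(t)-\varepsilon'-o(1)$. At $t=T$ this exceeds $1-w$ by a fixed amount. So for each $k$, one of the ellipsoids has probability bounded away from zero under component $k$. In particular it meets the ball $B_k$ of radius $2\sqrt p$ around $\mu_k$.

Suppose that the same ellipsoid serves two components. Then its longest semi-axis is at least $\Delta/4$. All the ellipsoids have the same shape, so at $t=\tau'$ each has a semi-axis $\ell\ge\Delta/8$. The uniform distribution on an ellipsoid has marginal density at most $\sqrt p/\ell$ along that axis. Hence $B_k$ contains a fraction at most $32p/\Delta$ of the volume of each ellipsoid. Component $k$ gives probability $o(1)$ to the complement of $B_k$. By (\ref{volume}) with $V=32Kp/\Delta$, the union has probability at most $\Phi(-\tau')+o(1)$ under every component. This gives $2\Phi(\tau')-1\le\varepsilon'+o(1)$, a contradiction.

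So the $K$ ellipsoids at $t=T$ serve distinct components, and each contains at least $p+1$ clean points. Almost surely, any $p+1$ clean points span a simplex with nonempty interior. An ellipsoid of fixed volume that contains one of these finitely many simplices has a bounded center, and its semi-axes are bounded above and below. The fits under consideration are therefore $R$-bounded for some $R$ that does not depend on the outliers. By continuity the minimum is attained, and $Q$ resists $m$ outliers.
\end{proof}

\end{document}
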